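# Pareto Efficiency for Every Risk Measure at the Single-Risk Rate in Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with $K$ actions, horizon $n$, losses with a finite moment of order $p\in(1,2]$, and an arbitrary, possibly infinite, family of Lipschitz risk measures. The standard Pareto regret counts only improvements shared by all risk measures, so it can vanish for a learner who always plays a dominated action. We ask instead how much any one risk measure could gain from a reallocation of the $n$ rounds that harms none of them. A single policy keeps this gain below $K^{1-1/p}n^{1/p+o(1)}$ in expectation, for every member of the family. Both exponents are optimal, and the size of the family does not appear. When reallocations replace actions by actions that dominate them, a second policy achieves $O((K\ln n)^{1-1/p}n^{1/p})$, the bound of DistLCB for one known risk measure. The main tool is a covering lemma: an action can be drawn so that every risk measure has weight $\Omega(1/\ln^2K)$, in harmonic mean, in some weighted average that the action minimizes.

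## 1 Introduction

Risk-aware bandits judge an action by a functional of its loss distribution, such as the conditional value-at-risk (CVaR). The right functional is often unknown, or differs among the parties affected. Lee et al. [1] therefore proposed to treat many risk measures at once. A single 1-Wasserstein confidence set serves all Lipschitz risk measures, even under heavy tails. Their MR-DistLCB algorithm uses such sets to control the Pareto regret of Drugan and Nowé [3].

Pareto regret, however, is at most the regret of any one objective [4]. It becomes easier to control as risk measures are added, and it can be controlled while ignoring all but one of them. In Table 1, action B is action A plus noise, yet its Pareto gap is zero.

| Action | Loss | Mean | CVaR$_{0.5}$ | Dominated | Pareto gap |
|---|---|---|---|---|---|
| A | 1 | 1 | 1 | no | 0 |
| B | 0 or 2 | 1 | 2 | by A | 0 |
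| C | −2 or 3 | 0.5 | 3 | no | 0 |

*Table 1: A toy example with equally likely outcomes. Replacing B by A halves the CVaR at no cost.*

A risk measure agnostic learner should be efficient in the usual economic sense: whichever risk measure turns out to matter, it should have little to gain from a change that harms no other. A fixed weighted average gives such a guarantee, but weakened by the inverse of the weight. With $r$ risk measures this costs a factor $r$ for one of them, and it yields no uniform bound for a family such as all CVaR levels. We show that this dependence on the family is avoidable. Our contributions are the following.

- We prove a covering lemma that yields a lottery over actions under which every risk measure has a large weight, however many there are (Lemma 4.1).
- We give a policy whose entire allocation, exploration included, is Pareto efficient up to $K^{1-1/p}n^{1/p+o(1)}$ for every risk measure (Theorem 6.2). The exponents match the lower bound (Theorem 6.1).
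- For action-by-action improvements, we recover the single-risk bound of [1] up to a constant depending only on $p$ (Theorem 6.4).
- Both results carry over to ordinary multi-objective bandits, with logarithmic dependence on the number of objectives (Corollary 6.5).

## 2 Related Work

Single-criterion problems are well studied for heavy-tailed means [2, 12] and for general risk functionals [10, 11, 13]. With several objectives, the standard criterion shifts all coordinates by a common amount [1, 3, 4]. Guan and Xu [5] bound it in terms of the easiest objective and observe that dominated actions can have zero gap. Davoodi and Maghsudi [7] also criticize the criterion. Park et al. [6] allow comparisons with mixtures of actions but keep the common shift. Other work balances the pulls across the Pareto set [8] or assumes a priority order [9].

| Method | Comparator | Gain that is bounded | Polynomial factor in $r$ |
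|---|---|---|---|
| [1, 3, 5] | one action per round | smallest over objectives | none |
| [6] | one mixture per round | smallest over objectives | none |
| Equal-weight average | any allocation | that of each objective | $r$ |
| This paper | any allocation | that of each objective | none |

*Table 2: Guarantees against Pareto improvements.*

Bounded trade-off ratios go back to Geoffrion [14]. We also borrow several proof devices. Lemma 4.1 uses a density increment like the one that produces spread set systems [15]. Lemma 4.2 is the analytic-center argument familiar from optimal design [16], and the phase lengths follow [17]. Lemma 4.3 combines Ekeland's principle [18], ball growing in directed graphs [19], and a stationary distribution as in swap-regret reductions [20].

## 3 Preliminaries

### 3.1 Heavy-Tailed Losses and Lipschitz Risk Measures

Let $\mathcal A=\{1,\dots,K\}$, with $K\ge2$ and $n\ge\max(K,3)$. Action $a$ produces i.i.d. losses with law $\mu_a$ satisfying $\mathbb E|X|^p\le\nu_p$. The learner knows $n$, $p\in(1,2]$ and $\nu_p$. It plays $A_t$ in round $t$, and $T=(T_a)$ is its vector of pull counts after $n$ rounds. We write
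$$\theta=1-1/p,\qquad \sigma=\nu_p^{1/p},\qquad \Psi_n=\sigma(K\ln n)^{\theta}n^{1/p}.$$

The learner is given a nonempty family $\varrho$ of risk measures, of any cardinality. Each $\rho\in\varrho$ satisfies $|\rho(\mu)-\rho(\mu')|\le\kappa_\rho W_1(\mu,\mu')$, where $W_1$ is the 1-Wasserstein distance. Smaller values are better. For one known $\rho$, the bound of DistLCB [1, Theorem 6.5] on the ordinary regret is $O(\kappa_\rho\Psi_n)$.

### 3.2 Multi-Risk Regret

Write $b\preceq a$ if $\rho(\mu_b)\le\rho(\mu_a)$ for all $\rho\in\varrho$. If $\varrho$ consists of all CVaR levels, this is second-order stochastic dominance for losses. An *allocation* is a vector $y\in\mathbb R_+^K$ with $\sum_ay_a=n$, and its cumulative risk is $\rho[y]=\sum_ay_a\rho(\mu_a)$.

**Definition 3.1.** For $\rho\in\varrho$, the *efficiency regret* and the *dominance regret* are
$$\mathcal R_n^{\rm eff}(\rho)=\mathbb E\max\big\{\rho[T]-\rho[y]:\ y\text{ an allocation},\ \rho'[y]\le\rho'[T]\ \ \forall\rho'\in\varrho\big\},$$
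$$\mathcal R_n^{\rm dom}(\rho)=\mathbb E\sum_{t=1}^nD^\rho_{A_t},\qquad D_a^\rho=\rho(\mu_a)-\min_{b\preceq a}\rho(\mu_b).$$

The Pareto regret sums the gaps $\max_b\inf_\rho(\rho(\mu_a)-\rho(\mu_b))$. For every $\rho\in\varrho$,
$$\mathcal R_n^{\rm Pareto}\le\mathcal R_n^{\rm dom}(\rho)\le\mathcal R_n^{\rm eff}(\rho).$$
The first inequality holds because the maximizing $b$ satisfies $b\preceq a$. The second follows by replacing each pull of $a$ with the action attaining $D_a^\rho$. If one action is optimal for the whole family, both new regrets equal the ordinary regret for $\rho$.

**Remark 3.2 (MR-DistLCB can have linear dominance regret).** Let actions 1 and 2 have constant losses 0 and 1, and let $\varrho$ consist of the mean and $\mathbb E(X-1)_+$. The second risk is estimated as exactly zero for both actions. Action 2 therefore has the lower confidence bound for it whenever it has been pulled less often, and MR-DistLCB then plays it with probability at least $1/2$. So a sure loss is incurred on a constant fraction of rounds, with zero Pareto regret.

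### 3.3 Confidence Radius

We use clipped empirical distributions, for which one short argument covers all $p\in(1,2]$. Put $L=3\ln n$. For $s<L$, let $\hat\mu_{a,s}=\delta_0$. For $s\ge L$, let $\hat\mu_{a,s}$ be the empirical law of the first $s$ losses of $a$, clipped at $\pm\sigma(s/L)^{1/p}$.

**Lemma 3.3.** *Let $\beta(s)=\beta_*(s+1)^{-\theta}$ with $\beta_*=10\sigma L^\theta$. The event*
$$\mathcal E=\{W_1(\hat\mu_{a,s},\mu_a)\le\beta(s)\text{ for all }a\in\mathcal A,\ 0\le s\le n\}$$
*has probability at least $1-1/n$.*

The proof is in Appendix A.

## 4 Lotteries over Actions

The three lemmas of this section involve no sampling noise. They are proved in Appendix B.

### 4.1 Giving Every Risk Measure a Large Weight

In the first lemma, $W$ plays the role of the weighted averages of risk measures, and $C_a$ is the set of averages for which action $a$ is best.

**Lemma 4.1 (Weight lottery).** *Let a nonempty compact convex set $W$ be covered by at most $K$ closed subsets $C_a$. For nonempty $C_a$ and $f\in W$, define*
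$$\tau_a(f)=\max\{\tau\in[0,1]:\ \tau f+(1-\tau)g\in C_a\text{ for some }g\in W\}.$$
*There is a nonempty set $I$ of indices of nonempty sets $C_a$ such that*
$$\frac1{|I|}\sum_{a\in I}\frac1{\tau_a(f)}\le\Lambda:=2\log_2(K)\ln(eK)\qquad\text{for every }f\in W.$$

No single average can give a large weight to many risk measures. The lemma avoids this obstacle because each risk measure may justify the drawn action by a different average.

### 4.2 Centering for Cheap Exploration

Once an action is drawn, its close competitors must be explored further. This has to be cheap under all the averages that remain in use.

**Lemma 4.2 (Centering).** *Let $C$ be nonempty, compact and convex, let $g_b:C\to[0,\infty)$ be continuous and affine for $b$ in a finite set $S$, and let $\varepsilon>0$. Let $u$ maximize $\sum_b\ln(\varepsilon+g_b)$ on $C$, and put $S'=\{b:g_b(u)\le4\varepsilon\}$. Then every $w\in(C+u)/2$ satisfies*
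$$g_b(w)>2\varepsilon\quad(b\in S\setminus S'),\qquad \sum_{b\in S'}(\varepsilon+g_b(w))\le5\varepsilon|S|.$$

### 4.3 A Lottery with Small Trade-Offs

For the dominance regret we use a lottery whose cost depends on the number of close competitors. Let $S$ be finite, and let $d:S^2\to[0,\infty)$ satisfy $d(a,a)=0$ and the triangle inequality. Symmetry is not required. Put $\mathcal B(a,x)=\{b:d(a,b)\le x\}$. Call $\ell:S\to\mathbb R$ *admissible* if $\ell(b)\le\ell(a)+d(a,b)$ for all $a,b$.

**Lemma 4.3 (Trade-off lottery).** *For any $\gamma\in(0,1]$ and radii $\eta_a>0$, there is a distribution $\pi$ on $S$ such that every admissible $\ell$ satisfies*
$$\sum_a\pi_a\Big(\ell(a)-\min_{\mathcal B(a,\eta_a)}\ell\Big)\le\frac{12}{\gamma}\sum_a\pi_a\,\eta_a\left(\frac{|S|}{|\mathcal B(a,\eta_a)|}\right)^{\gamma}.$$

## 5 Risk Measure Agnostic Algorithms

Replacing $\rho$ by $(\rho-\rho(\delta_0))/\kappa_\rho$ preserves all dominance relations and divides its regrets by $\kappa_\rho$. The algorithms and upper-bound proofs use this normalization.

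### 5.1 Weight-Lottery Elimination

Let $W_0$ be the closed convex hull of $\varrho$ under pointwise convergence. Its elements are 1-Lipschitz and satisfy $|w(\mu)|\le W_1(\mu,\delta_0)$, so $W_0$ is compact by Tychonoff's theorem. Set
$$S_0=\mathcal A,\quad M=\lceil\log_2\ln n\rceil,\quad N_0=0,\quad N_m=\lfloor(n/K)^{1-\theta^m}\rfloor\ \ (m\ge1),\quad \varepsilon_m=\beta(N_m).$$

**Algorithm 1.** For $m=0,\dots,M-1$:

1. Pull each $b\in S_m$ until it has $N_m$ pulls in total. For $w\in W_m$, write $\hat w(b)=w(\hat\mu_{b,N_m})$.
2. Apply Lemma 4.1 to the sets $C_a=\{w\in W_m:\hat w(a)=\min_{b\in S_m}\hat w(b)\}$, $a\in S_m$. Draw $a_m$ uniformly from $I$.
3. Apply Lemma 4.2 with $C=C_{a_m}$, $S=S_m$, $g_b(w)=\hat w(b)-\hat w(a_m)$ and $\varepsilon=\varepsilon_m$. Denote the maximizer by $u_m$. Set $W_{m+1}=(C_{a_m}+u_m)/2$ and $S_{m+1}=S'$.

Then play $a_{M-1}$ until round $n$.

The phases fit within the horizon because $N_m\le n/K$.

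### 5.2 Lottery DistLCB

The second algorithm is recursive. It takes a set $S$ of actions and a family $\varrho$ of 1-Lipschitz functionals, and starts with $S=\mathcal A$. Samples are kept across calls. Define
$$U(k)=(800/\theta)^2\beta_*k^\theta n^{1/p}.$$

**Algorithm 2.** Repeat until $n$ pulls have been made in total:

1. For $b\in S$ with $s_b$ pulls so far, set $\beta_b=\beta(s_b)$ and $\ell_\rho(b)=\rho(\hat\mu_{b,s_b})-\beta_b$. Set $d(a,b)=\sup_\rho(\ell_\rho(b)-\ell_\rho(a))_+$.
2. For $a\in S$, let $\eta_a$ be the least $\eta\in\{4\beta_b:b\in S\}$ such that $4\beta_b\le\eta$ for all $b\in\mathcal B(a,\eta)$. Set
$$S_a=\mathcal B(a,\eta_a),\qquad H_a(\rho)=2\eta_a+\ell_\rho(a)-\min_{\mathcal B(a,2\eta_a)}\ell_\rho.$$
3. Call $a$ *narrow* if $(|S_a|/|S|)^{\theta/2}\le\theta/800$. Set $\omega_a=\eta_a/(8U(|S_a|))$ for narrow $a$, and $\omega_a=1$ otherwise.
4. Take $\pi$ from Lemma 4.3 with radii $2\eta_a$ and $\gamma=\theta/2$. Draw $a$ with probability proportional to $\pi_a\omega_a$.
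5. If $a$ is not narrow, pull an action $b_a\in S_a$ with the largest $\beta_b$. If $a$ is narrow, give all remaining rounds to a recursive call on $S_a$ with the family
$$\tilde\rho=\frac12\Big(\psi+\frac{\eta_a}{4H_a(\rho)}\,\rho\Big)\quad(\rho\in\varrho),\qquad \psi(\mu)=\sup_{\rho'\in\varrho}\big(\rho'(\mu)-\ell_{\rho'}(a)\big)_+ .$$

The function $d$ is finite and satisfies the triangle inequality, and each $\ell_\rho$ is admissible. Minimality of $\eta_a$ gives $\eta_a=4\beta_{b_a}$. Each $\tilde\rho$ is 1-Lipschitz, since $\psi$ is 1-Lipschitz and $H_a(\rho)\ge2\eta_a$.

## 6 Regret Analysis

The results of this section are proved in Appendix C.

### 6.1 Lower Bound

The rare-event construction of Bubeck et al. [2], also used in [1], sets the benchmark.

**Theorem 6.1.** *Suppose every member of $\varrho$ is monotone under first-order stochastic dominance. Suppose that $\rho\in\varrho$ satisfies $\rho(\mu)-\rho(\delta_0)\ge c\int x\,d\mu$ for laws on $[0,\infty)$. Then every policy has an instance with*
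$$\mathcal R_n^{\rm eff}(\rho)\ge\mathcal R_n^{\rm dom}(\rho)\ge\tfrac c8\,\sigma K^{1-1/p}n^{1/p}.$$

The mean, CVaR and spectral risk measures with increasing spectrum satisfy the assumptions with $c=1$.

### 6.2 Efficiency of Weight-Lottery Elimination

**Theorem 6.2.** *For every family $\varrho$, every instance and every $\rho\in\varrho$, Algorithm 1 satisfies*
$$\mathcal R_n^{\rm eff}(\rho)\le110\,\Gamma\,\kappa_\rho\Psi_n,\qquad \Gamma=M(2\Lambda)^M.$$
*The factor $\Gamma$ is polylogarithmic in $n$ for fixed $K$. Uniformly over $K\le n$, it is at most $\exp(O((\ln\ln n)^2))=n^{o(1)}$.*

*Proof sketch.* Lemma 4.2 makes the ordinary regret of the whole run small for all averages in $W_M$ simultaneously. By Lemma 4.1, $W_M$ contains an average giving $\rho$ a weight $\alpha$ with $\mathbb E[1/\alpha]\le(2\Lambda)^M$. A reallocation that harms no risk measure improves this average by at least $\alpha$ times its improvement in $\rho$. □

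**Remark 6.3 (Approximate improvements).** The guarantee does not depend on exact ties. If the comparator may increase each $\rho'[T]$ by $\kappa_{\rho'}\xi$, the proof adds only $(2\Lambda)^M\kappa_\rho\xi$ to the bound.

### 6.3 Regret Bound of Lottery DistLCB

**Theorem 6.4.** *There is a universal constant $C$ such that, for every family $\varrho$, every instance and every $\rho\in\varrho$, Algorithm 2 satisfies*
$$\mathcal R_n^{\rm dom}(\rho)\le C\theta^{-2}\kappa_\rho\Psi_n.$$

*Proof sketch.* When the drawn action has many close competitors, Lemma 4.3 charges only a constant times a confidence radius. When it has few, the learner restricts play to them. The smaller number of actions then more than pays for the larger trade-off ratio. □

**Corollary 6.5 (Multi-objective bandits).** *Suppose each pull reveals a loss vector in $[0,1]^r$, and the objectives are the coordinate means. For every objective, Algorithm 1 has efficiency regret $O(\Gamma\sqrt{Kn\ln(rn)})$ and Algorithm 2 has dominance regret $O(\sqrt{Kn\ln(rn)})$.*

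**Remark 6.6 (Comparison with prior work).** The gap-independent bound in [1, Theorem 6.7] concerns the smaller quantity $\mathcal R_n^{\rm Pareto}$. It involves $\ln r$ and the largest Lipschitz constant in the family. Theorem 6.4 has no dependence on $r$, and each risk measure pays only its own constant. The efficiency regret also bounds the effective Pareto regret of [6] for a fixed action set, by replacing each pull with its improving mixture.

**Remark 6.7 (Limitations).** The risk measure is arbitrary and hidden from the policy, but it is fixed before the policy randomizes. We do not bound the expected supremum over $\rho$. The upper and lower bounds differ by factors of order $\Gamma(\ln n)^\theta$ and $(\ln n)^\theta$, respectively. The policies need not cover the Pareto set, and they are stated with exact optimization over the family. The constants are not optimized, and those of Algorithm 2 are very large.

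## 7 Conclusion

A learner can be Pareto efficient from the viewpoint of each of infinitely many risk measures, with the same regret exponents as for one. The method is to choose the weighted averages randomly and from the data, and to let different risk measures use different averages. It remains open whether $\Gamma$ can be replaced by a fixed power of $\ln n$, uniformly in $K$.

## A Proof of Lemma 3.3

For $s<L$, we have $W_1(\delta_0,\mu_a)\le\sigma\le\beta(s)$. For $L\le s\le n$, put $\zeta=\sigma(s/L)^{1/p}$ and $\epsilon=\sigma(L/s)^\theta$. Then
$$\nu_p\zeta^{1-p}=\zeta L/s=\epsilon,\qquad \nu_p\zeta^{2-p}L/s=\epsilon^2.$$
Clipping moves $\mu_a$ by at most $\mathbb E(|X|-\zeta)_+\le\epsilon$ in $W_1$.

Let $Z$ be the $W_1$ distance between $\hat\mu_{a,s}$ and the clipped law. It is the $L^1$ distance between their distribution functions, so
$$\mathbb EZ\le\sqrt{2/s}\int_0^\zeta\sqrt{\mathbb P(|X|\ge x)}\,dx\le\sqrt{2/s}\Big(\sigma+\sqrt{\nu_p\zeta^{2-p}L}\Big)\le2\sqrt2\,\epsilon.$$
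The second inequality is Cauchy–Schwarz on $[\sigma,\zeta]$, using $\int_0^\infty x^{p-1}\mathbb P(|X|\ge x)\,dx\le\nu_p$ and $\int_\sigma^\zeta x^{1-p}dx\le\zeta^{2-p}L$.

The variable $Z$ is $(1/s)$-Lipschitz in each clipped sample. Its Doob martingale therefore has increments at most $b=2\zeta/s$ and total conditional variance at most $v=\nu_p\zeta^{2-p}/s$. Freedman's inequality [21] states that such a martingale exceeds its initial value by more than $\sqrt{2vL}+2bL/3$ with probability at most $e^{-L}$. Outside that event,
$$W_1(\hat\mu_{a,s},\mu_a)\le(1+2\sqrt2+\sqrt2+4/3)\,\epsilon<7\epsilon<\beta(s).$$
A union bound gives failure probability at most $Kne^{-L}\le1/n$. □

The slack allows the clipped samples to be rounded to a fine grid. Only countably many histories then occur, so the selections made by the algorithms raise no measurability issues.

## B Lotteries over Actions

### B.1 Proof of Lemma 4.1

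A *copy of scale* $s\in(0,1]$ is a set $V=(1-s)u+sW$ with $u\in W$. Let $I(V)=\{a:C_a\cap V\ne\emptyset\}$, which is nonempty. For $f\in W$ and $x\in(0,1)$, the set
$$V_{f,x}=(1-s)u+sxf+s(1-x)W$$
is a copy of scale $s(1-x)$ contained in $V$. Each of its points has the form $sxf+(1-sx)g$ with $g\in W$. Hence
$$a\in I(V_{f,x})\quad\Longrightarrow\quad\tau_a(f)\ge sx.\tag{1}$$

Put $\lambda=\log_2K\ge1$ and start from $V=W$. Replace $V$ by $V_{f,x}$ whenever some pair $(f,x)$ satisfies
$$|I(V_{f,x})|<(1-x)^\lambda|I(V)|.$$
The process stops, because the integer $|I(V)|$ decreases at each step. It maintains $1\le|I(V)|\le Ks^\lambda$, so the final scale satisfies $s\ge1/2$.

Let $I=I(V)$ for the final copy, and fix $f$. By (1) and the stopping condition, every $x\in(0,1)$ satisfies
$$|\{a\in I:\tau_a(f)<x/2\}|\le\big(1-(1-x)^\lambda\big)|I|\le\lambda x|I|.$$
For $x<i/(\lambda|I|)$, this count is less than $i$. So the $i$-th smallest value of $\tau_a(f)$ on $I$ is at least $i/(2\lambda|I|)$. The average of the reciprocals is therefore at most $2\lambda\sum_{i\le|I|}1/i\le\Lambda$. □

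### B.2 Proof of Lemma 4.2

For $w\in(C+u)/2$, nonnegativity gives $g_b(w)\ge g_b(u)/2$, which proves the first claim. Since $w\in C$, first-order optimality of $u$ gives
$$\sum_{b\in S}\frac{\varepsilon+g_b(w)}{\varepsilon+g_b(u)}\le|S|.$$
All terms are positive, and the denominators with $b\in S'$ are at most $5\varepsilon$. This proves the second claim. □

### B.3 Proof of Lemma 4.3

**1. A potential.** Define
$$h(a,x)=\big(|\mathcal B(a,x)|/|S|\big)^\gamma,\qquad \Phi(a)=\int_0^\infty(1-h(a,x))\,dx<\infty.$$
If $d(a,b)\le\eta$, then $\mathcal B(b,x)\subseteq\mathcal B(a,x+\eta)$. Shifting the integral that defines $\Phi(a)$ gives
$$0\le\int_0^\infty\big(h(a,x+\eta)-h(b,x)\big)\,dx\le\Phi(b)-\Phi(a)+\eta.\tag{2}$$
In particular, $-\Phi$ is admissible.

Call $a$ *stable* if $\Phi(b)-\Phi(a)\le d(a,b)$ for all $b$. For $c\in S$, let $e(c)$ maximize $\Phi(\cdot)-d(c,\cdot)$. The triangle inequality shows that $e(c)$ is stable. Comparing with $c$ itself gives
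$$d(c,e(c))\le\Phi(e(c))-\Phi(c).\tag{3}$$

**2. A Markov chain on the stable points.** At a stable point $a$, write $\eta=\eta_a$ and $R_a=4\eta/(\gamma h(a,\eta))$. Draw $x$ uniformly from $[0,R_a]$, draw $c$ uniformly from $\mathcal B(a,x+\eta)$, and move to $e(c)$. Let $\pi$ be a stationary distribution of this finite chain. It does not depend on $\ell$.

Fix $b\in\mathcal B(a,\eta)$, and put $z_x=|\mathcal B(b,x)|/|\mathcal B(a,x+\eta)|$. Since $1-z^\gamma\ge\gamma(1-z)$ on $[0,1]$, the integrand in (2) is at least $\gamma h(a,\eta)(1-z_x)$. By stability, the right side of (2) is at most $2\eta$. Hence
$$\mathbb P\big(c\notin\mathcal B(b,x)\big)=\frac1{R_a}\int_0^{R_a}(1-z_x)\,dx\le\frac12.\tag{4}$$

**3. Drift.** Let $\ell$ be admissible. Choose $b$ to minimize $\ell$ on $\mathcal B(a,\eta)$, and put $G_a=\ell(a)-\ell(b)\ge0$. Then
$$\ell(c)\le\ell(a)+x+\eta-G_a\mathbb I[c\in\mathcal B(b,x)],\qquad -\Phi(c)\le-\Phi(a)+x+\eta.$$
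Put $F=\ell-\Phi$. By (3), $F(e(c))\le F(c)$. With (4), this gives
$$\mathbb E\,F(e(c))-F(a)\le R_a+2\eta_a-G_a/2.$$
The left side averages to zero under $\pi$. Therefore
$$\sum_a\pi_aG_a\le\sum_a\pi_a(2R_a+4\eta_a)\le\sum_a\pi_a\frac{12\eta_a}{\gamma h(a,\eta_a)}.\qquad\square$$

## C Regret Analysis

### C.1 Proof of Theorem 6.1

Let $q=K/(4n)$ and $\mu=(1-q)\delta_0+q\delta_{\sigma q^{-1/p}}$, whose $p$-th moment is $\nu_p$. Run the policy on the instance in which every action has law $\mu$, and choose $i$ with $\mathbb ET_i\le n/K$. Form a second instance by changing $\mu_i$ to $\delta_0$.

The two runs can be coupled to agree until action $i$ gives a nonzero loss in the first. This happens with probability at most $qn/K=1/4$. So in the second instance, $\mathbb ET_i\le n/K+n/4\le3n/4$. There, every $a\ne i$ has $i\preceq a$ and $D_a^\rho\ge c\sigma q^\theta$. The dominance regret is thus at least $c\sigma q^\theta n/4\ge c\sigma K^\theta n^{1/p}/8$. □

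### C.2 Proof of Theorem 6.2

Draw the first $n$ losses of every action in advance, independently of the policy's randomization. After normalization $|\rho(\mu_a)|\le\sigma$, so $\mathcal E^c$ contributes at most $2\sigma$ to either regret. Here and in C.3, we fix a table of losses in $\mathcal E$ and take expectations over the policy's randomization only.

**1. No relevant action is eliminated.** We claim that for each $w\in W_m$, the set $S_m$ contains a minimizer of $b\mapsto w(\mu_b)$ over $\mathcal A$. This is clear for $m=0$.

Assume it for $m$, and let $w\in W_{m+1}\subseteq C_{a_m}\subseteq W_m$. On $S_m$ we have $|\hat w(b)-w(\mu_b)|\le\varepsilon_m$. For $b\in S_m\setminus S_{m+1}$, Lemma 4.2 gives $g_b(w)>2\varepsilon_m$, so $w(\mu_b)>w(\mu_{a_m})$. This proves the claim for $m+1$.

Write $\Delta_b^w=w(\mu_b)-\min_aw(\mu_a)$. A true minimizer lies in $S_m$, and $a_m$ minimizes $\hat w$ there. Hence $\Delta_b^w\le g_b(w)+2\varepsilon_m$ on $S_m$. Lemma 4.2 now gives
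$$\sum_{b\in S_{m+1}}\Delta_b^w\le6K\varepsilon_m,\qquad \Delta_{a_m}^w\le2\varepsilon_m\qquad(w\in W_{m+1}).\tag{5}$$

**2. Every surviving average has small regret.** Put $z=n/K\ge1$. For all $m\ge0$ we have $N_m+1\ge z^{1-\theta^m}$, so
$$\varepsilon_m\le\beta_*z^{-\theta+\theta^{m+1}},\qquad N_{m+1}\varepsilon_m\le\beta_*z^{1-\theta}.$$
Let $w\in W_M$, which lies in every earlier $W_m$. Phase 0 makes no pulls. By (5), each later phase has $w$-regret at most $6\beta_*K^\theta n^{1/p}$. Since $\theta^M\le2^{-M}\le1/\ln n$, the final stretch costs at most $2n\varepsilon_{M-1}\le2e\beta_*K^\theta n^{1/p}$. Thus
$$w[T]-n\min_aw(\mu_a)\le6M\beta_*K^\theta n^{1/p}\qquad\text{for all }w\in W_M.\tag{6}$$

**3. Every risk measure keeps a large weight.** Fix $\rho$, and set $f_0=\rho$ and $\alpha_0=1$. Given $f_m\in W_m$, let $\tau=\tau_{a_m}(f_m)$ and choose $g\in W_m$ with $\tau f_m+(1-\tau)g\in C_{a_m}$. Define
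$$f_{m+1}=\tfrac12\big(\tau f_m+(1-\tau)g+u_m\big)\in W_{m+1},\qquad \alpha_{m+1}=\alpha_m\tau/2.$$
By induction, $f_m=\alpha_m\rho+(1-\alpha_m)v_m$ for some $v_m\in W_0$. Both $f_m$ and $\alpha_m$ are determined before $a_m$ is drawn. Lemma 4.1 therefore gives $\mathbb E[1/\alpha_{m+1}\mid a_0,\dots,a_{m-1}]\le2\Lambda/\alpha_m$, and hence
$$\mathbb E[1/\alpha_M]\le(2\Lambda)^M.\tag{7}$$

**4. Conclusion.** Let $\xi\ge0$, and let $y$ be an allocation with $\rho'[y]\le\rho'[T]+\xi$ for all $\rho'\in\varrho$. This inequality passes to convex combinations and pointwise limits, so it holds for $v_M$. By (6),
$$\alpha_M\big(\rho[T]-\rho[y]\big)\le f_M[T]-f_M[y]+\xi\le6M\beta_*K^\theta n^{1/p}+\xi.$$
Maximize over $y$ and apply (7). Taking $\xi=0$, adding $2\sigma$ for $\mathcal E^c$, and using $\beta_*\le10\sqrt3\,\sigma(\ln n)^\theta$ proves the bound. General $\xi$ gives Remark 6.3. The estimates for $\Gamma$ follow from $M\le1+\log_2\ln n$ and $\Lambda=O(\ln^2K)$. □

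### C.3 Proof of Theorem 6.4

For a call on $(S,\varrho)$, define $\preceq$ and $D_b^\rho$ using only $S$ and that family. We show by induction on $|S|$ that, for each $\rho$, the expected sum of $D_{A_t}^\rho$ from the start of the call to round $n$ is at most $U(|S|)$. If $|S|=1$, all gaps vanish.

**1. Gaps inside $S_a$.** On $\mathcal E$, we have $\ell_\rho(b)\le\rho(\mu_b)\le\ell_\rho(b)+2\beta_b$. Let $b\in S_a$ and $c\preceq b$. Then $d(b,c)\le2\beta_b\le\eta_a/2$, so $c\in\mathcal B(a,2\eta_a)$. Also $\rho(\mu_b)\le\ell_\rho(a)+3\eta_a/2$. It follows that
$$D_b^\rho\le H_a(\rho)\qquad(b\in S_a).\tag{8}$$

**2. Gaps in the recursive call.** Let $\tilde D_b$ be the dominance gap of $b$ for $\tilde\rho$, computed in $S_a$ with the new family. We claim that
$$D_b^\rho\le\frac{8H_a(\rho)}{\eta_a}\tilde D_b\qquad(b\in S_a).\tag{9}$$

Suppose first that $\psi(\mu_b)\le\eta_a$, and let $c\preceq b$ attain $D_b^\rho$. Then $d(a,c)\le\psi(\mu_c)\le\psi(\mu_b)\le\eta_a$, so $c\in S_a$. Moreover, $c$ is at least as good as $b$ for every new functional. It improves $\tilde\rho$ by at least $\eta_aD_b^\rho/(8H_a(\rho))$, which gives (9).

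Suppose instead that $\psi(\mu_b)>\eta_a$. We have $\psi(\mu_a)\le2\beta_a\le\eta_a/2$. For every $\rho'\in\varrho$,
$$\rho'(\mu_a)-\rho'(\mu_b)\le2\beta_a+\ell_{\rho'}(a)-\ell_{\rho'}(b)\le H_a(\rho').$$
So every new functional is smaller at $\mu_a$ than at $\mu_b$ by at least $\frac12(\eta_a/2-\eta_a/4)=\eta_a/8$. Since $a\in S_a$, this gives $\tilde D_b\ge\eta_a/8$, and (9) follows from (8).

**3. The cost of one iteration.** Define the cost of an iteration as the gap of its pull or, if it recurses, as the sum of all remaining gaps. Given the past and the draw $a$, its expectation is at most $H_a(\rho)/\omega_a$. For a pull, this is (8). For a recursive call, it follows from (9) and the induction hypothesis, since $|S_a|<|S|$.

Put $Q_a=(50/\theta)(|S|/|S_a|)^{\theta/2}$. Because $S_a\subseteq\mathcal B(a,2\eta_a)$, Lemma 4.3 gives
$$\sum_a\pi_aH_a(\rho)\le\sum_a\pi_a\eta_aQ_a.$$
The draw has probabilities proportional to $\pi_a\omega_a$. So, given the past, the expected cost of the iteration is at most the expectation of the *charge* $\eta_aQ_a/\omega_a$.

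**4. Summing the charges.** The call makes at most one narrow draw. Its charge is
$$8Q_aU(|S_a|)=\frac{400}\theta\Big(\frac{|S_a|}{|S|}\Big)^{\theta/2}U(|S|)\le\frac12U(|S|).$$
Any other draw has charge $4\beta_{b_a}Q_a\le(400/\theta)^2\beta_{b_a}$. If the call itself pulls action $b$ a total of $m_b$ times, these radii sum to at most
$$\sum_{b\in S}\sum_{s=1}^{m_b}\beta_*s^{-\theta}\le2\beta_*\sum_{b\in S}m_b^{1-\theta}\le2\beta_*|S|^\theta n^{1/p}.$$
These charges therefore total at most $U(|S|)/2$. The call has at most $n+1$ iterations, so summing conditional expectations completes the induction. Hence $\mathcal R_n^{\rm dom}(\rho)\le U(K)+2\sigma$ for normalized $\rho$, which proves the theorem. □

### C.4 Proof of Corollary 6.5

The proofs in C.2 and C.3 use only three facts: the objectives are 1-Lipschitz in a metric, $\mathcal E$ holds in that metric with probability at least $1-1/n$, and the gaps are bounded. Replace distributions by mean vectors, $W_1$ by the supremum norm, and $\hat\mu_{a,s}$ by the sample mean (zero when $s=0$). By Hoeffding's inequality and a union bound, all three facts hold with $\theta=1/2$ and $\beta_*=\sqrt{\ln(2rn^3)}$. □
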